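\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{Accelerating $\dot x(t)=Ax(t-\tau(t))$ by a Time-Varying Delay:\\
A Sharp Threshold at $\dot\tau=1$ and the Exact Optimal Rate for $\dot\tau\le1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moradian and Kia showed that, for a Hurwitz matrix $A$, a constant delay can speed up $\dot x(t)=Ax(t-\tau)$ exactly when the rightmost eigenvalues of $A$ have arguments in $(\frac{3\pi}4,\frac{5\pi}4)$. We prove that the same criterion holds for the class of all time-varying delays with $\dot\tau\le1$, including unbounded delays and delays with downward jumps. The constant $1$ is sharp: for every $d>1$ and every Hurwitz $A$, a periodic delay with $\dot\tau\le d$, designed from the spectrum, brings all solutions to zero in finite time. For the class $\dot\tau\le1$ we determine the exact optimal rate of convergence, both for a given matrix and for a spectrum known only to lie in a compact set. No positive constant delay attains the optimum of a given matrix. For spectra in $[-\kappa\rho_0,-\rho_0]$, $\kappa>1$, the supremum of the guaranteed rates is $\rho_0\sqrt\kappa\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}>2\rho_0$, whereas the rate of the best constant delay tends to $\rho_0$ as $\kappa\to\infty$. We also prove the conjecture of Moradian and Kia that a constant delay gains at most a factor $\ee$ for complex spectra. A consensus example illustrates the results.
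\end{abstract}

\begin{IEEEkeywords}
Time-varying delay, rate of convergence, Lambert function, real zeros, accelerated consensus.
\end{IEEEkeywords}

\section{Introduction}
The subject of this paper is the rate of convergence of
\begin{subequations}\label{sys}
\begin{align}
\dot x(t)&=Ax(t-\tau(t)),&&t\ge0,\\
x(t)&=\phi(t),&&t\le0,
\end{align}
\end{subequations}
where $A\in\mathbb R^{n\times n}$ is Hurwitz, $\phi$ is bounded and continuous, and the delay $\tau(t)\ge0$ may vary with time. Without delay, the rate $\rho_0$ is the distance from the spectrum of $A$ to the imaginary axis. A suitable constant delay can give a higher rate, and this has been used to accelerate consensus algorithms. Once the delay is a design variable, it need not be kept constant. We therefore ask (a) which systems a time-varying delay can accelerate, (b) which delays are sure to accelerate them, and (c) what the highest rate is and which delay attains it.

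For constant delays, Qiao and Sipahi~\cite{QS} showed that acceleration is possible when all eigenvalues have arguments in $(\frac{3\pi}4,\frac{5\pi}4)$, and that the gain is at most $\ee$ for real spectra. The closest work to ours is that of Moradian and Kia~\cite{MK}. They proved that it is necessary and sufficient for the \emph{rightmost} eigenvalues to lie in this sector~\cite[Theorem 4.1]{MK}, and they found the range of accelerating delays~\cite[Theorem 4.2]{MK}. For a real spectrum with extreme points $-\rho_0$ and $-\kappa\rho_0$, $\kappa>1$, they found the best rate~\cite[Theorem 4.3]{MK},
\begin{equation}\label{const}
\rho_0\exp\Big(\frac{\arccos(1/\kappa)}{\sqrt{\kappa^2-1}}\Big).
\end{equation}
For complex spectra they located the best delay within an interval and conjectured that the gain is again at most $\ee$. Their later paper~\cite{MK2} combines a current and a delayed term, still with a constant delay. Varying a delay can improve stability~\cite{MVN}, and delays combined with time-varying gains can give prescribed-time convergence~\cite{ZF}; see~\cite{FS} for a survey. We know of no counterpart of the theorems of~\cite{MK} for time-varying delays. Such delays have no characteristic equation in general, so the method of~\cite{MK} does not apply.

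Our approach is to study the solution at a fixed time as a function of the eigenvalue. When $\dot\tau\le1$, this function factors into the multipliers of sample-and-hold intervals and a delay-free interval, whose lengths add up to the elapsed time. This leads to the following results.
\begin{itemize}
\item The criterion of~\cite{MK} remains necessary and sufficient for the class $\dot\tau\le d$ whenever $0\le d\le1$. For $d>1$, every Hurwitz system can be made to converge in finite time (Theorem~\ref{main}).
\item Under the criterion, every delay with $\dot\tau\le1$ that has positive mean and stays below an explicit bound accelerates the system. The bound is optimal within a factor $\ee$ (Theorem~\ref{range}).
\item The optimal rate over $\dot\tau\le1$ is given by a minimax formula for every spectrum. It is strictly higher than the rate of every positive constant delay (Theorem~\ref{opt}). It has a closed form when the spectrum is only known to lie in an interval, a disc, or an ellipse with real foci (Theorem~\ref{ell}).
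\item The conjecture of~\cite{MK} is true (Theorem~\ref{conj}).
\end{itemize}

Several ingredients have earlier sources. Sampling is treated as a sawtooth delay in~\cite{FSR}, and the role of $\dot\tau\le1$ for causality is discussed in~\cite{Ver}. The real-zero property behind our factorization is known for the pantograph equation~\cite{MFB}. It is closely related to the spectral theory of Volterra composition operators with monotone symbols~\cite{Dom,MRS}, and its discrete form is a weighted instance of the real-rootedness of independence polynomials of claw-free graphs~\cite{CS}. We give a short direct proof of the version we need. Steps tuned to the eigenvalues are standard in finite-time consensus~\cite{HJOV}, and Chebyshev steps are classical in iterative methods~\cite{You,Man}. There the cost is the number of steps. Here it is the elapsed time, and the competitors are all delays with $\dot\tau\le1$.

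\emph{Notation}: $\mathbb C_-$ is the open left half-plane, $\eig(A)$ is the spectrum of $A$, and $\|\cdot\|$ is the Euclidean norm or the norm it induces. A subset of $\mathbb C$ is symmetric if it is invariant under conjugation. The unit point mass at $h$ is $\delta_h$, and $\ln0=-\infty$.

\section{A Review of the Lambert W Function and of Functions with Real Zeros}
The principal branch $W_0$ of the Lambert function satisfies $W_0(z)\ee^{W_0(z)}=z$, and $W_0(z)=z-z^2+O(z^3)$ near $0$. Its range is described in~\cite{Cor}: if $W_0(z)=w+\ii u$, then
\begin{equation}\label{Wrange}
|u|<\pi,\qquad w\ge-u\cot u,
\end{equation}
where $u\cot u=1$ at $u=0$. Let $\chi(v)=\frac{\sin v}{v}\ee^{v\cot v}$, which maps $(0,\pi)$ onto $(0,\ee)$. Then~\cite{KJC,Mez}
\begin{equation}\label{Wint}
W_0(z)=\frac1\pi\int_0^\pi\ln(1+z\chi(v))\,\dd v,\qquad \frac1\pi\int_0^\pi\chi(v)\,\dd v=1 .
\end{equation}
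The first identity holds for $|z|<1/\ee$, and hence on $\mathbb C\setminus(-\infty,-1/\ee]$ by analytic continuation.

We also use a theorem of Laguerre~\cite[Ch.~VIII]{Lev}. Suppose that polynomials with value $1$ at the origin and only negative real zeros converge locally uniformly on $\mathbb C$. Then their limit has the form
\begin{equation}\label{Lag}
\ee^{h_0z}\prod_{j\ge1}(1+h_jz),\qquad h_0\ge0,\quad h_j>0\ (j\ge1),\quad\sum_j h_j<\infty,
\end{equation}
where the product may be empty, finite or infinite.

\section{Preliminaries and Problem Statement}\label{prelim}
Let $\alpha_1,\dots,\alpha_n\in\mathbb C_-$ be the eigenvalues of $A$, and let $\rho_0=\min_i|\re\alpha_i|$. For $d\ge0$, let $\D_d$ be the set of functions $\tau:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{slope}
\tau(t)-\tau(s)\le d\,(t-s)\qquad\text{whenever } s\le t .
\end{equation}
This is what we mean by $\dot\tau\le d$. Every $\D_d$ contains the constant delays. The class $\D_1$ consists of the delays for which $t-\tau(t)$ is nondecreasing, so that past values are used in their original order. Solutions of~\eqref{sys} are locally absolutely continuous on $[0,\infty)$ and satisfy the equation almost everywhere. The rate of convergence is
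\[
\rho_\tau=\inf_\phi\ \liminf_{t\to\infty}\ -\tfrac1t\ln\|x(t)\| .
\]
For a constant $\tau>0$ this is the rate studied in~\cite{MK}, namely
\begin{equation}\label{Wrate}
\rho_\tau=\min_i\ -\tfrac1\tau\re W_0(\alpha_i\tau).
\end{equation}
Our objective is to decide when some $\tau\in\D_d$ gives $\rho_\tau>\rho_0$, and to maximize $\rho_\tau$ over $\D_1$.

Put $\sigma(s)=\max\{s-\tau(s),0\}$, and define $p_t(z)$ for $z\in\mathbb C$ by
\begin{equation}\label{p}
p_t(z)=1+z\int_0^tp_{\sigma(s)}(z)\,\dd s .
\end{equation}
The lemmas of this section are proved in the appendix.

\begin{lem}[basic properties of $p_t$]\label{basic}
Let $\sigma$ be measurable with $0\le\sigma(s)\le s$. Then $p_t$ is entire with nonnegative Taylor coefficients, $|p_t(z)|\le\ee^{t|z|}$, and
\begin{equation}\label{taylor}
p_t(z)=1+tz+z^2\int_0^t\sigma(s)\,\dd s+O(z^3).
\end{equation}
If $\hat p_t$ corresponds to another such function $\hat\sigma$, then
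\begin{equation}\label{cont}
|p_t(z)-\hat p_t(z)|\le|z|^2\ee^{2t|z|}\int_0^t|\sigma-\hat\sigma|\,\dd s .
\end{equation}
The solution of~\eqref{sys} with $\phi\equiv x_0$ is $p_t(A)x_0$, and for every $\alpha\in\eig(A)$,
\begin{equation}\label{upper}
\rho_\tau\le\liminf_{t\to\infty}-\tfrac1t\ln|p_t(\alpha)| .
\end{equation}
\end{lem}

We build delays from blocks. A \emph{block} of class $\D_d$ and length $T$ is a function $\tau$ on $[0,T)$ that satisfies~\eqref{slope} and $0\le\tau(t)\le t$. Its \emph{multiplier} is $P=p_T$. A block starts with zero delay and never refers to times before its start. Hence a concatenation of blocks still satisfies~\eqref{slope}, each block multiplies the state by its matrix $P(A)$, and within a block the norm of the state grows by at most $\ee^{T\|A\|}$. By Gelfand's formula, the periodic repetition of a block has rate
\begin{equation}\label{per}
\rho_\tau=\min_i\ -\tfrac1T\ln|P(\alpha_i)| .
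\end{equation}
The delay-free block has multiplier $\ee^{Tz}$. The \emph{hold} of length $h$ is the block $\tau(t)=t$ on $[0,h)$. It is of class $\D_1$ and has multiplier $1+hz$. We define the \emph{hold rate function} by
\[
f(z,h)=-\tfrac1h\ln|1+hz|\quad(h>0),\qquad f(z,0)=-\re z .
\]
It is continuous from $\mathbb C\times[0,\infty)$ to $(-\infty,\infty]$, and $f(z,h)\ge-|z|$.

\begin{lem}[variation of $f(\alpha,h)$ with $h$]\label{hold}
Let $\alpha\in\mathbb C_-$ and $a=|\re\alpha|$.
\begin{itemize}
\item[(a)] If $\arg\alpha\notin(\frac{3\pi}4,\frac{5\pi}4)$, then $f(\alpha,h)\le a$ for all $h\ge0$.
\item[(b)] Suppose that $0<r<a$, or that $r=a$ and $\arg\alpha\in(\frac{3\pi}4,\frac{5\pi}4)$. Then $f(\alpha,\eta)=r$ has a unique solution $\eta>0$, and $f(\alpha,h)<r$ for $h>\eta$. For each $h'\in(0,\eta)$ there is $\mu>0$ such that $f(\alpha,h)\ge r+\mu h$ on $[0,h']$.
\end{itemize}
\end{lem}

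The next two lemmas locate the zeros of $p_t$.

\begin{lem}[zeros for a monotone step function]\label{step}
If $\sigma$ is nondecreasing, satisfies $0\le\sigma(s)\le s$, and takes finitely many values on $[0,t]$, then $p_t$ is a polynomial whose zeros are all real and negative.
\end{lem}

\begin{lem}[zero-free interval for a bounded delay]\label{free}
If $\tau\le H$ and $0<\lambda<1/(\ee H)$, then $p_t(-\lambda)>0$ for all $t\ge0$.
\end{lem}

Lemma~\ref{free} is the classical $1/\ee$ nonoscillation condition~\cite{GL}. We can now state the result on which the next section rests.

\begin{thm}[a delay in $\D_1$ acts as a mixture of holds]\label{fact}
Let $\tau\in\D_1$ and $t>0$. Then $p_t$ has the form~\eqref{Lag} with $\sum_{j\ge0}h_j=t$. Consequently there is a probability measure $\nu_t$ on $[0,\infty)$, independent of $z$, such that
\begin{equation}\label{mix}
-\frac1t\ln|p_t(z)|=\int f(z,h)\,\dd\nu_t(h)\qquad\text{for all }z\in\mathbb C .
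\end{equation}
Moreover,
\begin{equation}\label{mean}
\int h\,\dd\nu_t(h)=\frac2t\int_0^t\min\{\tau(s),s\}\,\dd s .
\end{equation}
If $\tau\le H$, then $\nu_t$ is supported in $[0,\ee H]$.
\end{thm}
\begin{proof}
Since $\tau\in\D_1$, the function $\sigma$ is nondecreasing. Lemma~\ref{step} applies to $\lfloor N\sigma\rfloor/N$, and by~\eqref{cont} the resulting polynomials converge to $p_t$ locally uniformly as $N\to\infty$. So $p_t$ has the form~\eqref{Lag}. Comparing the first two coefficients of $\ln p_t$ in~\eqref{Lag} and~\eqref{taylor} gives
\[
\sum_{j\ge0}h_j=t,\qquad\sum_{j\ge1}h_j^2=t^2-2\int_0^t\sigma(s)\,\dd s=2\int_0^t\min\{\tau(s),s\}\,\dd s .
\]
Take $\nu_t=\frac1t\big(h_0\delta_0+\sum_{j\ge1}h_j\delta_{h_j}\big)$ to obtain~\eqref{mix} and~\eqref{mean}. The last claim follows from Lemma~\ref{free}, because $p_t(-1/h_j)=0$ for $j\ge1$.
\end{proof}

\section{Effect of a Time-Varying Delay on the Rate of Convergence}
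As in~\cite{MK}, let
\[
\I_1=\{i:\re\alpha_i=-\rho_0\},\qquad \I_{\rm in}=\{i:\arg\alpha_i\in(\tfrac{3\pi}4,\tfrac{5\pi}4)\}.
\]
We say that a delay gives \emph{finite-time convergence} if there is a time after which every solution of~\eqref{sys} is zero. Our first result identifies, for every $d$, the systems that can be accelerated.

\begin{thm}[systems that a time-varying delay can accelerate]\label{main}
Let $A$ be Hurwitz.
\begin{itemize}
\item[(a)] Let $0\le d\le1$. Some $\tau\in\D_d$ gives $\rho_\tau>\rho_0$ if and only if $\I_1\subset\I_{\rm in}$. If this condition fails, then $\|p_t(A)\|\ge\ee^{-\rho_0t}$ for every $\tau\in\D_1$ and every $t\ge0$.
\item[(b)] Let $0<d\le1$. Some $\tau\in\D_d$ gives finite-time convergence if and only if all eigenvalues of $A$ are real.
\item[(c)] Let $d>1$. Then some bounded, periodic, piecewise linear $\tau\in\D_d$ gives finite-time convergence.
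\end{itemize}
\end{thm}
\begin{proof}
\emph{Statement (a).} Suppose that $i\in\I_1\setminus\I_{\rm in}$ and $\tau\in\D_1$. By Lemma~\ref{hold}(a) and~\eqref{mix},
\[
\|p_t(A)\|\ge|p_t(\alpha_i)|\ge\ee^{-\rho_0t}.
\]
By~\eqref{upper}, $\rho_\tau\le\rho_0$. This proves necessity, since $\D_d\subset\D_1$. Sufficiency is due to~\cite{MK}. For a small constant $\tau$, the $i$th term of~\eqref{Wrate} is $|\re\alpha_i|+\tau\re(\alpha_i^2)+O(\tau^2)$, and $\re(\alpha_i^2)>0$ for $i\in\I_{\rm in}$.

To obtain finite-time convergence in (b) and (c), it suffices to find, for each eigenvalue $\alpha$, a block of class $\D_d$ whose multiplier vanishes at $\alpha$. Indeed, concatenate one such block for each of $\alpha_1,\dots,\alpha_n$. The product of the multipliers is divisible by the characteristic polynomial of $A$, so it vanishes at $A$. Periodic repetition then keeps the state at zero.

\emph{Statement (b).} If $\alpha$ is a nonreal eigenvalue, then $p_t(\alpha)\ne0$ by Theorem~\ref{fact}. Thus $p_t(A)\ne0$ for all $t$, which proves necessity. For sufficiency take the delay $\tau(t)=d\,t$. Rescaling time in~\eqref{p} gives $p_T(z)=p_1(Tz)$. By~\eqref{mean}, $\nu_1\neq\delta_0$, so $p_1$ has a negative zero $-\lambda$. For a real $\alpha<0$, the restriction of this delay to $[0,\lambda/|\alpha|)$ is the required block.

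\emph{Statement (c).} For a real eigenvalue $\alpha$, use the hold of length $1/|\alpha|$. Multipliers have real coefficients, so it remains to treat $\im\alpha>0$. Put $S=2\pi/\im\alpha$ and $s_k=kS/3$ for $k=0,1,2$. Let $\sigma(t)=t$ on $[0,S]$. After that, let $\sigma$ descend from $S$ to $0$ with slope $1-d$, pausing at the level $s_k$ for a time $\ell_k\ge0$. The delay $t-\sigma(t)$ has slopes $0$, $d$ and $1$, so it is a block of class $\D_d$. Since $p_s(z)=\ee^{sz}$ for $s\le S$, equation~\eqref{p} gives the multiplier
\begin{equation}\label{back}
P(z)=\ee^{Sz}+\frac{\ee^{Sz}-1}{d-1}+z\sum_{k=0}^2\ell_k\ee^{s_kz}.
\end{equation}
The three numbers $\alpha\ee^{s_k\alpha}$ are nonzero, and their arguments are $2\pi/3$ apart. Their nonnegative combinations therefore fill $\mathbb C$, and the $\ell_k$ can be chosen so that $P(\alpha)=0$.
\end{proof}

When $\I_1\subset\I_{\rm in}$, Lemma~\ref{hold}(b) shows that $|1+\eta\alpha_i|=\ee^{-\rho_0\eta}$ has a unique solution $\eta_i>0$ for each $i$. Let $\tilde h=\min_i\eta_i$. The next result shows that below $\tilde h/\ee$ the delay needs no tuning.

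\begin{thm}[a range in which every delay helps]\label{range}
Let $A$ be Hurwitz with $\I_1\subset\I_{\rm in}$.
\begin{itemize}
\item[(a)] If $0<H<\tilde h/\ee$, there is $\mu>0$ such that every $\tau\in\D_1$ with $\tau\le H$ satisfies
\[
\rho_\tau\ge\rho_0+2\mu\liminf_{t\to\infty}\frac1t\int_0^t\tau(s)\,\dd s .
\]
\item[(b)] If $H>\tilde h$, some $\tau\in\D_1$ with $\tau\le H$ has $\rho_\tau<\rho_0$.
\end{itemize}
\end{thm}
\begin{proof}
For (b), repeat the hold of length $H$ and use~\eqref{per} and Lemma~\ref{hold}(b).

For (a), Lemma~\ref{hold}(b) gives $\mu>0$ with $f(\alpha_i,h)\ge\rho_0+\mu h$ for all $i$ and all $h\in[0,\ee H]$. Fix $\varepsilon>0$. By continuity and compactness, $f(z,h)\ge\rho_0-\varepsilon+\mu h$ for these $h$ and all $z$ in a neighborhood of $\eig(A)$. Theorem~\ref{fact} and Cauchy's formula for $p_t(A)$ then give
\begin{equation}\label{est}
\|p_t(A)\|\le C\exp\Big(-(\rho_0-\varepsilon)t-2\mu\int_0^t\tau(s)\,\dd s\Big).
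\end{equation}
Here $C$ is the same for all $\tau\in\D_1$ bounded by $H$. We have used that $\min\{\tau(s),s\}=\tau(s)$ for $s\ge H$.

To treat a general $\phi$, let $Y(\cdot,s)$ be the matrix solution that equals $I$ at time $s$ and zero before $s$. Variation of constants gives, for $t\ge2H$,
\[
x(t)=Y(t,0)\phi(0)+\int_{\{s\in[0,H]:\,s<\tau(s)\}}Y(t,s)A\,\phi(s-\tau(s))\,\dd s .
\]
Since $t-\tau(t)$ is nondecreasing, there is $s'\in[s,s+H]$ such that $t-\tau(t)<s$ for $s\le t<s'$ and $t-\tau(t)\ge s$ for $t>s'$. Thus $Y(\cdot,s)=I$ on $[s,s']$, and from time $s'$ on it is the solution with constant history $I$ and delay $\tau(s'+\cdot)$. Hence $Y(t,s)$ obeys~\eqref{est} with a larger constant, uniformly in $s\in[0,H]$, and so does $x(t)$. Let $\varepsilon\to0$.
\end{proof}

We turn to the optimal rate. For a nonempty, compact, symmetric set $\Sigma\subset\mathbb C_-$, define
\begin{equation}\label{R}
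R(\Sigma)=\min_\omega\ \sup_{h>0}\ \int_\Sigma f(z,h)\,\dd\omega(z),
\end{equation}
where $\omega$ ranges over the probability measures on $\Sigma$. The value $\infty$ is allowed. The minimum exists because the supremum is lower semicontinuous in $\omega$ for the weak topology. By Fatou's lemma, including $h=0$ does not change the supremum.

\begin{thm}[exact optimal rate in $\D_1$]\label{opt}
Let $\Sigma$ be as above.
\begin{itemize}
\item[(a)] For every $\tau\in\D_1$ there is $z\in\Sigma$ such that $\rho_\tau\le R(\Sigma)$ for every $A$ with $z\in\eig(A)$.
\item[(b)] For every $r<R(\Sigma)$, some periodic concatenation of holds gives $\rho_\tau>r$ for every $A$ with $\eig(A)\subset\Sigma$.
\item[(c)] Let $A$ be Hurwitz, and let $\beta_1,\dots,\beta_m$ be its distinct eigenvalues with positive imaginary part. If $m=0$, the maximum $\rho^\star$ of $\rho_\tau$ over $\D_1$ is $\infty$. If $m\ge1$, it is
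\begin{equation}\label{star}
\rho^\star=\min_{\omega_k\ge0,\ \sum_k\omega_k=1}\ \max_{h\ge0}\ \sum_{k=1}^m\omega_kf(\beta_k,h).
\end{equation}
The value~\eqref{star} is attained by a bounded delay that consists of one hold for each real eigenvalue, counted with multiplicity, followed by blocks of at most $m$ kinds, each a hold or delay-free. For any $m$, every constant delay $\tau>0$ has $\rho_\tau<\rho^\star$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Statement (a).} We may assume $R(\Sigma)<\infty$. Let $\omega$ attain~\eqref{R}. Since $f$ is bounded below on $\Sigma\times[0,\infty)$, Tonelli's theorem and~\eqref{mix} give
\[
\int_\Sigma-\tfrac1t\ln|p_t(z)|\,\dd\omega(z)\le R(\Sigma)\qquad\text{for all }t>0 .
\]
The integrands are uniformly bounded below. By Fatou's lemma along integer $t$, some $z\in\Sigma$ satisfies $\liminf_t-\frac1t\ln|p_t(z)|\le R(\Sigma)$. Now apply~\eqref{upper}.

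\emph{Statement (b).} Let $f_K=\min\{f,K\}$, which is finite and continuous. For each $\omega$ there are $h>0$ and $K$ with $\int f_K(z,h)\,\dd\omega>r$. This is an open condition on $\omega$. By weak compactness, a single $K$ and finitely many lengths $h_1,\dots,h_l$ serve all $\omega$. The vectors $\big(\int f_K(z,h_j)\,\dd\omega\big)_{j=1}^l$ therefore form a compact convex set disjoint from $(-\infty,r]^l$. Strict separation gives a probability vector $(\nu_j)$ such that
\[
\min_{z\in\Sigma}\ \sum_j\nu_jf_K(z,h_j)>r .
\]
This inequality survives small changes of the $\nu_j$. So we may take $\nu_j=N_jh_j/T$, with positive integers $N_j$ and $T=\sum_jN_jh_j$. The block made of $N_j$ holds of length $h_j$, $j=1,\dots,l$, satisfies $-\frac1T\ln|P(z)|=\sum_j\nu_jf(z,h_j)>r$ on $\Sigma$. The claim follows from~\eqref{per}.

\emph{Statement (c).} The case $m=0$ follows from Theorem~\ref{main}(b) and the finiteness of~\eqref{Wrate}. Let $m\ge1$ and $\Sigma=\eig(A)$. If $\omega$ charges a real eigenvalue $\alpha$, the supremum in~\eqref{R} is infinite, as $h=1/|\alpha|$ shows. Also $f(\bar z,h)=f(z,h)$. Put $\bar h=\max_k2|\re\beta_k|/|\beta_k|^2$. For $h\ge\bar h$ we have $f(\beta_k,h)\le0<f(\beta_k,0)$, so the supremum is a maximum over $[0,\bar h]$. Thus $R=R(\Sigma)$ equals the right side of~\eqref{star}, and (a) gives $\rho_\tau\le R$ on $\D_1$.

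Let $\mathcal C\subset\mathbb R^m$ be the convex hull of the compact curve $h\mapsto(f(\beta_k,h))_k$, $h\in[0,\bar h]$. By the minimax theorem there are $v^\star\in\mathcal C$ and a probability vector $\omega^\star$ with
\[
\min_kv^\star_k=\omega^\star\cdot v^\star=\max_{v\in\mathcal C}\omega^\star\cdot v=R .
\]
So $v^\star$ lies in a supporting hyperplane of $\mathcal C$. Carath\'eodory's theorem in that hyperplane gives $v_k^\star=\sum_j\nu_jf(\beta_k,h_j)$, with a probability vector $(\nu_j)$ of at most $m$ entries. Let $B_j$ be the hold of length $T_j=h_j$ if $h_j>0$, and the delay-free block of length $T_j=1$ if $h_j=0$. Its multiplier satisfies $|P_j(\beta_k)|=\ee^{-T_jf(\beta_k,h_j)}$.

Start with a hold of length $1/|\alpha_i|$ for each real $\alpha_i$. The state then lies in the invariant subspace of the nonreal eigenvalues. In round $q=1,2,\dots$, use $B_j$ exactly $\lfloor q\nu_j/T_j\rfloor-\lfloor(q-1)\nu_j/T_j\rfloor$ times. The rounds have bounded length. After $q$ rounds, the time is $q+O(1)$ and $B_j$ has been used $q\nu_j/T_j+O(1)$ times. The matrices $P_j(A)$ commute, and on the generalized eigenspace of $\beta_k$ or $\bar\beta_k$ we have $\|P_j(A)^N\|\le C(1+N)^n|P_j(\beta_k)|^N$. Hence $\rho_\tau\ge\min_kv_k^\star=R$.

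Finally, let $F(h)=\sum_k\omega_k^\star f(\beta_k,h)$. This function is at most $R$, and it is real analytic and nonconstant on $(0,\infty)$. So it equals $R$ only at isolated points of $(0,\infty)$. For a constant $\tau>0$, equations~\eqref{Wrate} and~\eqref{Wint} give
\[
\rho_\tau\le-\frac1\tau\sum_k\omega_k^\star\re W_0(\beta_k\tau)=\frac1\pi\int_0^\pi F(\tau\chi(v))\,\chi(v)\,\dd v<R .\qedhere
\]
\end{proof}

\begin{rem}[smooth delays]
The rates in Theorem~\ref{opt}(b) can also be reached by smooth periodic delays with $\dot\tau<1$. A hold of length $h$ is an $L^1$ limit of smooth blocks with compact support in $(0,h)$ and slope below $1$. By~\eqref{cont}, their multipliers converge uniformly on $\Sigma$.
\end{rem}

By Theorem~\ref{opt}, $R(\Sigma)$ is the supremum of the rates that a delay in $\D_1$ can guarantee when only $\eig(A)\subset\Sigma$ is known. Our next result evaluates it for the usual spectral enclosures.

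\begin{thm}[optimal rate for intervals, discs and ellipses]\label{ell}
Let $0\le b\le a<c$ with $a>0$, and let
\[
\Sigma=\{-c+r(a\cos\theta+\ii b\sin\theta):0\le r\le1,\ \theta\in\mathbb R\}.
\]
With $q=\sqrt{c^2-a^2+b^2}$,
\begin{equation}\label{Rell}
R(\Sigma)=q\ln\frac{c+q}{a+b}.
\end{equation}
This rate is approached as $N\to\infty$ by repeating the $N$ holds of lengths
\begin{equation}\label{cheb}
h_j=\Big(c-\sqrt{a^2-b^2}\,\cos\tfrac{(2j-1)\pi}{2N}\Big)^{-1},\qquad j=1,\dots,N .
\end{equation}
In particular, the disc $|z+c|\le a$ has $R=c\ln(c/a)$, and for $\kappa>1$,
\begin{equation}\label{Rint}
R([-\kappa\rho_0,-\rho_0])=\rho_0\sqrt\kappa\,\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}>2\rho_0 .
\end{equation}
\end{thm}
\begin{proof}
Put $\gamma_0=\ln\frac{c+q}{a+b}>0$. We first show that $R(\Sigma)\ge q\gamma_0$. If $b=a$, all $h_j$ equal $1/c$, and $|1+z/c|\le a/c$ on $\Sigma$, so the rate $q\gamma_0$ is guaranteed. If $b<a$, let $\zeta=\sqrt{a^2-b^2}$, and write $c=\zeta\cosh\xi$ and $a=\zeta\cosh\xi_0$ with $\xi>\xi_0\ge0$. Then $q=\zeta\sinh\xi$ and $\gamma_0=\xi-\xi_0$. The multiplier of the holds~\eqref{cheb} is $P(z)=C_N(\frac{z+c}\zeta)/C_N(\frac c\zeta)$, where $C_N$ is the Chebyshev polynomial of the first kind. Therefore
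\[
T=P'(0)=\frac{N\tanh(N\xi)}{q},\qquad\max_\Sigma|P|=\frac{\cosh(N\xi_0)}{\cosh(N\xi)} .
\]
By~\eqref{per} the guaranteed rate tends to $q\gamma_0$, and Theorem~\ref{opt}(a) gives $R(\Sigma)\ge q\gamma_0$.

For the reverse inequality we exhibit a measure $\omega$ in~\eqref{R}. Let
\[
\Psi(w)=-c+\frac{a+b}2\,w+\frac{a-b}{2w},\qquad K_\gamma(\theta)=\frac1{2\pi}\,\frac{\sinh\gamma}{\cosh\gamma-\cos\theta}.
\]
The map $\Psi$ sends the unit circle into $\Sigma$. The function $\Psi(\ee^\gamma)=-c+a\cosh\gamma+b\sinh\gamma$ increases for $\gamma\ge0$, and it vanishes at $\gamma_0$ with derivative $q$. The function $K_\gamma$ is the Poisson kernel of $\{|w|>1\}$ at the point $\ee^\gamma$. For a function $u$ of $\gamma$, put
\[
\mathcal Lu=u(\gamma_0)-\gamma_0u'(\gamma_0).
\]
We have
\[
\partial_\gamma\ln K_\gamma(\theta)\le\coth\gamma-\frac{\sinh\gamma}{\cosh\gamma+1}=\frac1{\sinh\gamma}\le\frac1\gamma .
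\]
Thus $\mathcal LK_\gamma(\theta)\ge0$, and its integral over $[0,2\pi]$ is $\mathcal L1=1$. Let $\omega$ be the image of this probability density under $\theta\mapsto\Psi(\ee^{\ii\theta})$.

Fix $h>0$ and factor
\[
1+h\Psi(w)=\tfrac{h(a+b)}2\,w\,(1-w_1/w)(1-w_2/w),\qquad|w_2|\le|w_1| .
\]
Since $w_1w_2=\frac{a-b}{a+b}\in[0,1]$, we have $|w_2|\le1$, and $w_1$ is real if $|w_1|>1$. In that case $\Psi(w_1)=-1/h<0$, so either $1<w_1<\ee^{\gamma_0}$ or $w_1<-1$. The Poisson integral of $\ln|1-w_j\ee^{-\ii\theta}|$ is $\ln|1-w_j\ee^{-\gamma}|$ if $|w_j|\le1$. It is $\ln|w_j-\ee^{-\gamma}|$ if $w_j$ is real and $|w_j|>1$. Hence, for $\gamma$ near $\gamma_0$,
\begin{equation}\label{poi}
\int_0^{2\pi}K_\gamma(\theta)\ln|1+h\Psi(\ee^{\ii\theta})|\,\dd\theta=\ln|1+h\Psi(\ee^\gamma)|-\gamma+G(\gamma),
\end{equation}
where $G=0$ if $|w_1|\le1$, and $G(\gamma)=\ln\big|\frac{w_1\ee^\gamma-1}{\ee^\gamma-w_1}\big|$ otherwise.

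We claim that $\mathcal LG\ge0$. If $1<w_1<\ee^{\gamma_0}$, then $G=\ln\big(w_1+\frac{w_1^2-1}{\ee^\gamma-w_1}\big)$ is positive and decreasing near $\gamma_0$. If $w_1=-\ee^s$ with $s>0$, then
\[
G(\gamma)=\ln\cosh\tfrac{\gamma+s}2-\ln\cosh\tfrac{\gamma-s}2 .
\]
This function is concave on $[0,\infty)$, so $\mathcal LG\ge G(0)=0$. The claim follows.

Applying $\mathcal L$ to~\eqref{poi} now gives
\[
\int_\Sigma\ln|1+hz|\,\dd\omega(z)=-hq\gamma_0+\mathcal LG\ge-hq\gamma_0 .
\]
So $\int f(z,h)\,\dd\omega\le q\gamma_0$ for all $h>0$, which proves~\eqref{Rell}. For~\eqref{Rint}, take $b=0$, $c=(\kappa+1)\rho_0/2$ and $a=(\kappa-1)\rho_0/2$, and use $\ln\frac{1+y}{1-y}>2y$ with $y=1/\sqrt\kappa$.
\end{proof}

As $\kappa\to\infty$, the constant-delay optimum~\eqref{const} tends to $\rho_0$, while~\eqref{Rint} stays above $2\rho_0$. As $\kappa\to1$, the former tends to $\ee\rho_0$ and the latter to infinity. Our last result shows that the factor $\ee$ limits constant delays for every spectrum, as conjectured in~\cite[Remark 4.2]{MK}.

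\begin{thm}[ultimate bound for constant delays]\label{conj}
If $A$ is Hurwitz and $\tau>0$ is constant, then $\rho_\tau\le\ee\rho_0$. Equality holds if and only if all eigenvalues equal $-\rho_0$ and $\tau=1/(\ee\rho_0)$.
\end{thm}
\begin{proof}
We may assume $\rho_\tau>0$. Write $W_0(\alpha_i\tau)=-r_i+\ii u_i$, so that $r_i\ge\tau\rho_\tau>0$. By~\eqref{Wrange}, $|u_i|<\pi/2$ and $r_i\le u_i\cot u_i\le1$. Taking real parts in $\alpha_i\tau=(-r_i+\ii u_i)\ee^{-r_i+\ii u_i}$ gives
\[
|\re\alpha_i|\,\tau=\ee^{-r_i}(r_i\cos u_i+u_i\sin u_i)\ge\frac{r_i\ee^{-r_i}}{\cos u_i}\ge\frac{r_i}{\ee}.
\]
For $i\in\I_1$ this yields $\rho_\tau\le r_i/\tau\le\ee\rho_0$. Equality forces $r_i=1$ and $\rho_\tau=1/\tau$. Then $r_j=1$ and $u_j=0$ for every $j$, that is, $\alpha_j\tau=-1/\ee$. The converse follows from $W_0(-1/\ee)=-1$.
\end{proof}

\section{Demonstrative Example}
Consider the consensus algorithm $\dot x(t)=-Lx(t-\tau(t))$, where $L$ is the Laplacian of a strongly connected, weight-balanced digraph. Its disagreement dynamics has the form~\eqref{sys}, and $\eig(A)$ consists of the nonzero eigenvalues of $-L$. We use the three spectra listed in~\cite[Section V]{MK}. Computed values are rounded.

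In case (I), the eigenvalues are $-1.5$, $-1.5$, $-2$ and $-2.5$. By~\eqref{const}, the best constant delay gives $2.00\rho_0$. Holds of lengths $\frac23,\frac23,\frac12,\frac25$ give exact consensus at time $2.23$. If only the interval $[-2.5,-1.5]$ is known, the optimal rate~\eqref{Rint} is $2.66\rho_0$. The four holds $0.650$, $0.553$, $0.456$, $0.406$ from~\eqref{cheb} already guarantee $2.44\rho_0$.

In case (II), the eigenvalues are $-0.69\pm0.95\ii$ and $-1.80\pm0.58\ii$. The rightmost pair lies outside the sector, so no delay with $\dot\tau\le1$ improves on $\rho_0=0.69$. For $d=2$, the multiplier~\eqref{back} vanishes at this pair when $S=6.61$ and $(\ell_0,\ell_1,\ell_2)=(0,0.46,18.4)$. A second block of the same type, for the other pair, completes the consensus in finite time.

In case (III), the eigenvalues are $-1.05$, $-1.47\pm0.18\ii$ and $-1.70$. The best constant-delay rate reported in~\cite{MK} is $1.92\rho_0$. Here $m=1$, and~\eqref{star} gives $\rho^\star=3.20=3.05\rho_0$, which exceeds the bound $\ee\rho_0$ of Theorem~\ref{conj}. It is attained by holds of lengths $1/1.05$ and $1/1.70$, followed by sampling with period $0.647$.

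\section{Conclusion and Future Work}
The sector criterion of~\cite{MK} decides whether~\eqref{sys} can be accelerated within the class $\dot\tau\le d$ for every $d\in[0,1]$, and it ceases to be an obstruction as soon as $d>1$. Over the class $\dot\tau\le1$ we obtained the exact optimal rate for a known spectrum, with a delay that attains it, and for an uncertain spectrum, with periodic delays that approach it. We have not determined the optimal rate for nonreal spectra under a fixed bound $d<1$, or for uncertain spectra when $d>1$. The factor $\ee$ between the two bounds in Theorem~\ref{range} also remains to be closed.

\begin{thebibliography}{99}
\bibitem{QS} W. Qiao and R. Sipahi, ``A linear time-invariant consensus dynamics with homogeneous delays: Analytical study and synthesis of rightmost eigenvalues,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.
\bibitem{MK} H. Moradian and S. S. Kia, ``On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems,'' arXiv:1812.04030.
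\bibitem{MK2} H. Moradian and S. S. Kia, ``A study on accelerating average consensus algorithms using delayed feedback,'' arXiv:1912.04442.
\bibitem{MVN} W. Michiels, V. Van Assche, and S.-I. Niculescu, ``Stabilization of time-delay systems with a controlled time-varying delay and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{ZF} K.-K. Zhang and E. Fridman, ``Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems,'' arXiv:2610.38417.
\bibitem{FS} E. Fridman and A. Selivanov, ``Using delay for control,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol.~8, 2025.
\bibitem{FSR} E. Fridman, A. Seuret, and J.-P. Richard, ``Robust sampled-data stabilization of linear systems: An input delay approach,'' \emph{Automatica}, vol.~40, 2004.
\bibitem{Ver} E. I. Verriest, ``Inconsistencies in systems with time-varying delays and their resolution,'' \emph{IMA J. Math. Control Inform.}, vol.~28, 2011.
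\bibitem{MFB} G. R. Morris, A. Feldstein, and E. W. Bowen, ``The Phragm\'en--Lindel\"of principle and a class of functional differential equations,'' in \emph{Ordinary Differential Equations}. Academic Press, 1972.
\bibitem{Dom} I. Domanov, ``On the spectrum of the operator which is a composition of integration and substitution,'' arXiv:1301.4889.
\bibitem{MRS} A. Montes-Rodr\'iguez, A. Rodr\'iguez-Mart\'inez, and S. Shkarin, ``Spectral theory of Volterra-composition operators,'' \emph{Math. Z.}, vol.~261, 2009.
\bibitem{CS} M. Chudnovsky and P. Seymour, ``The roots of the independence polynomial of a clawfree graph,'' \emph{J. Combin. Theory Ser. B}, vol.~97, 2007.
\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time consensus,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{You} D. Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' \emph{J. Math. and Phys.}, vol.~32, 1953.
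\bibitem{Man} T. A. Manteuffel, ``The Tchebychev iteration for nonsymmetric linear systems,'' \emph{Numer. Math.}, vol.~28, 1977.
\bibitem{Cor} R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth, ``On the Lambert W function,'' \emph{Adv. Comput. Math.}, vol.~5, 1996.
\bibitem{KJC} G. A. Kalugin, D. J. Jeffrey, and R. M. Corless, ``Stieltjes, Poisson and other integral representations for functions of Lambert W,'' arXiv:1103.5640.
\bibitem{Mez} I. Mez\H{o}, ``An integral representation for the Lambert W function,'' arXiv:2012.02480.
\bibitem{Lev} B. Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, rev. ed. American Mathematical Society, 1980.
\bibitem{GL} I. Gy\H{o}ri and G. Ladas, \emph{Oscillation Theory of Delay Differential Equations}. Oxford University Press, 1991.
\end{thebibliography}

\appendix
We prove here the lemmas of Section~\ref{prelim}.

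\begin{proof}[Proof of Lemma~\ref{basic}]
Picard iteration gives $p_t(z)=\sum_kc_k(t)z^k$, where $c_0=1$ and $c_{k+1}(t)=\int_0^tc_k(\sigma(s))\,\dd s$. By induction, $0\le c_k(t)\le t^k/k!$. This proves the first assertions and~\eqref{taylor}. It also shows that $p_t(A)x_0$ solves~\eqref{sys} with $\phi\equiv x_0$.

On $[0,t]$, the map $s\mapsto p_s(z)$ is Lipschitz with constant $|z|\ee^{t|z|}$. So for $s\le t$, the function $E(s)=\max_{s'\le s}|p_{s'}(z)-\hat p_{s'}(z)|$ satisfies
\[
E(s)\le|z|^2\ee^{t|z|}\int_0^t|\sigma-\hat\sigma|+|z|\int_0^sE .
\]
Gronwall's inequality gives~\eqref{cont}. If $Av=\alpha v$ with $v\ne0$, then $p_t(A)v=p_t(\alpha)v$. The constant initial functions $\re v$ and $\im v$ then yield~\eqref{upper}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hold}]
In (a) we have $|\alpha|^2\ge2a^2$, so $|1+h\alpha|^2\ge1-2ah+2a^2h^2\ge\ee^{-2ah}$.

For (b), let $Q(h)=|1+h\alpha|^2-\ee^{-2rh}$. For $h>0$, its sign is opposite to that of $f(\alpha,h)-r$. We have $Q(0)=0$, $Q'''>0$ and $Q'(0)=2(r-a)$. If $r=a$, then $Q''(0)=-2\re(\alpha^2)<0$. In both cases $Q'$ is strictly convex, is negative just to the right of $0$, and tends to $\infty$. So $Q$ first decreases and then increases to $\infty$. It has a unique positive zero $\eta$, is negative before it, and is positive after it.

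Finally, $f(\alpha,h)=a+\frac h2\re(\alpha^2)+O(h^2)$. Hence $(f(\alpha,h)-r)/h$ has a positive or infinite limit at $0$. It is also positive and continuous on $(0,h']$, with values in $(0,\infty]$, so its infimum there is positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{step}]
Choose $0=t_0<\dots<t_M=t$ to include all jump points and all values of $\sigma$ on $[0,t]$. On $(t_{k-1},t_k)$ we have $\sigma=t_{j(k)}$, where $j(k)\le k-1$ and $j$ is nondecreasing. The values $y_k=p_{t_k}(z)$ satisfy
\begin{equation}\label{rec}
y_0=1,\qquad y_k=y_{k-1}+(t_k-t_{k-1})\,z\,y_{j(k)} .
\end{equation}
So $p_t$ is a polynomial with nonnegative coefficients and $p_t(0)=1$. It has no zero in $[0,\infty)$, and it remains to exclude zeros with $\varphi=\arg z\in(0,\pi)$.

We show by induction that the $y_k$ are nonzero and have arguments $0=\theta_0<\theta_1<\cdots$ with $\theta_k<\theta_{j(k)}+\varphi$ for $k\ge1$. At step $k$ we have
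\[
\theta_{k-1}<\theta_{j(k)}+\varphi\le\theta_{k-1}+\varphi .
\]
This is clear for $k=1$. For $k>1$, the first inequality follows from the induction hypothesis and $j(k-1)\le j(k)$, and the second from $j(k)\le k-1$. The two terms on the right of~\eqref{rec} are therefore nonzero, and their arguments $\theta_{k-1}$ and $\theta_{j(k)}+\varphi$ differ by a number in $(0,\pi)$. Their sum is nonzero and has an argument $\theta_k$ strictly between these two. This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{free}]
Let $y(t)=p_t(-\lambda)$, extended by $1$ for $t<0$, and suppose that $y$ has a first zero $T$. On $[0,T)$, $y$ is positive and nonincreasing. The function $D(t)=\ln\big(y(t-H)/y(t)\big)$ is continuous there, $D(0)=0$, and $-\dot y/y\le\lambda\ee^{D}$ almost everywhere. If $D$ first reached $1$ at a time $t_1<T$, integration over $[t_1-H,t_1]$ would give $1\le\lambda\ee H<1$. Thus $D<1$ on $[0,T)$. It follows that $y(T)\ge\ee^{-\ee\lambda T}>0$, a contradiction.
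\end{proof}

\end{document}
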